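# Manifold learning via sparse geodesic sprays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum dynamics on a data graph supplies, for each sample, a few other samples at an approximately known geodesic distance. We show that random sparse data of this kind determine the manifold. Draw $N$ points from a closed Riemannian manifold of dimension $\nu\ge2$, with density bounded above and below. Join each to $C\log N$ partners, chosen uniformly among the samples at distance $t\pm h$. Here $t$ is a single length, small compared with the curvature scale and injectivity radius, and $(\log N/N)^{1/\nu}\lesssim h\le N^{-\epsilon}$. With high probability, every placement of this graph with edge lengths $t\pm2h$, in any $\nu$-manifold obeying the same geometric bounds, reproduces local distances to within $h^{1-\epsilon}$. A placement of nearly maximal volume reproduces all distances and the diffeomorphism type. With $N^\epsilon$ partners the error is $O(h\log(1/h))$, which is sharp. The proof rests on a sharp stability theorem for arbitrary maps that nearly preserve one small distance. The results concern identifiability; we give no efficient algorithm.

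---

Many manifold learning methods have two stages. They estimate some geodesic distances between samples, and then look for a space that realizes those distances. Kumar and Sarovar [1] introduced a new first stage. A coherent state is propagated for a time $t$ by a graph Laplacian, and its mean position identifies a sample within $h$ of the end of a geodesic of length $t$. A few such propagations from each sample, called a *geodesic spray*, fill a very sparse distance matrix. In their torus experiment, one propagation time and forty directions per point were enough for a force-directed layout to reproduce the shape.

The theory in [1] controls individual entries of this matrix and leaves the second stage open. It is not evident that the matrix determines the manifold at all. With one propagation time it is just an unweighted graph. The graph has no short edges, so shortest paths cannot resolve distances below $t$. When it is sparse and random it is locally a tree, so trilateration cannot start. Moreover, the metric is unknown along with the positions.

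In this paper we prove that $O(N\log N)$ random geodesics of one small length determine the manifold, with accuracy close to that of a single measurement. No coordinates or neighborhood information are used. The conclusion holds simultaneously for every manifold with the same dimension and geometric bounds that fits the data.

Section I treats the continuum problem and Sec. II the sampled one. Section III shows on a torus that the logarithm in our bounds is necessary, and Sec. IV discusses earlier work and limitations. Full proofs are in the Supplementary Information (SI).

## I. Rigidity from a single geodesic length

Fix $\nu\ge2$. Call a smooth Riemannian $\nu$-manifold *admissible* if it is complete and connected, has sectional curvature in $[-1,1]$, and has injectivity radius at least $1$. Every closed connected manifold is admissible after rescaling. Throughout, $(\mathcal M,g)$ is closed and admissible, $(\mathcal M',g')$ is admissible, and $d,d'$ are their distances.

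A map $f:\mathcal M\to\mathcal M'$ has *defect at most $\eta$* at length $t$ if
$$d(x,y)=t\quad\Longrightarrow\quad |d'(fx,fy)-t|\le\eta t .$$
We do not assume that $f$ is continuous, measurable, injective or surjective.

**Theorem 1.** *There are $t_\nu,\eta_\nu,C_\nu>0$, depending only on $\nu$, with the following property. Let $0<t\le t_\nu$ and $0<\eta\le\eta_\nu$, and let $f$ have defect at most $\eta$ at length $t$.*

*(i) There is a smooth covering map $F:\mathcal M\to\mathcal M'$ with*
$$\sup_x d'(Fx,fx)\le C_\nu\eta t,\qquad \|F^*g'-g\|_\infty\le C_\nu\sqrt\eta .$$

*(ii) The distance $d_F$ of the metric $F^*g'$ satisfies*
$$\sup_{x,y}|d_F(x,y)-d(x,y)|\le C\eta\log(1/\eta),$$
*where $C$ depends only on $\mathcal M$ and $t$.*

*Proof:* see SI, Sec. II.A.

The covering cannot be avoided, since a Riemannian covering preserves all short distances.

The proof first shows that $f$ is affine, up to $O(\eta)$, on balls of radius $\sqrt\eta$ (in units of $t$). This reduces the problem to a linear one, about integrals of $F^*g'-g$ over geodesic segments of length $t$. Those integrals control the integrals over shorter segments with a loss of $O(\eta)$ at each dyadic scale, which produces the logarithm.

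## II. Data-driven recovery from geodesic sprays

### II.A. Spray graphs and their realizations

Let $V$ consist of $N$ independent samples from a density $\mathsf p$ on $\mathcal M$ that is bounded above and away from zero. In the *random spray graph*, each $a\in V$ is joined to $n$ partners, drawn independently and uniformly from the shell
$$\Sigma_a=\{b\in V:\ |d(a,b)-t|\le h\}.$$
This idealizes the matrix of [1] with one propagation time and $n$ propagations per point.

A *realization* of a graph on $V$ is an admissible $\mathcal M'$ together with a map $f:V\to\mathcal M'$ such that $|d'(fa,fb)-t|\le2h$ on every edge. The inclusion of $V$ in $\mathcal M$ is a realization. We call a realization *$\Delta$-accurate* if the following hold.

1. $\mathcal M$ smoothly covers $\mathcal M'$, and $\operatorname{vol}\mathcal M'\le2\operatorname{vol}\mathcal M$.
2. $|d'(fa,fb)-d(a,b)|\le\Delta$ for all $a,b\in V$ with $d(a,b)\le1/2$.
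3. If $\operatorname{vol}\mathcal M'\ge\frac23\operatorname{vol}\mathcal M$, then $\mathcal M'$ is diffeomorphic to $\mathcal M$, and the bound in 2 holds for all $a,b\in V$.

### II.B. Recovery of the manifold

**Theorem 2.** *Let $0<t\le t_\nu$ and $0<\epsilon<1/\nu$. There is $C=C(\mathcal M,t,\mathsf p,\epsilon)$ such that, if*
$$N\ge C,\qquad C(\log N/N)^{1/\nu}\le h\le N^{-\epsilon},$$
*then each of the following holds with probability at least $1-1/N$.*

*(a) If $n\ge C\log N$, every realization of the random spray graph is $h^{1-\epsilon}$-accurate.*

*(b) If $n\ge N^\epsilon$, every realization is $Ch\log(1/h)$-accurate.*

*Proof:* see SI, Sec. II.B. A spectral estimate transfers the edge constraints to most pairs at distance $t$, which yields a first approximation of small constant accuracy. A Newton-type iteration in $L^p$ then improves it, using Theorem 1 at each step to restore regularity.

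Theorem 2 gives an estimator that uses only the abstract graph and the numbers $\nu,t,h$. Choose any realization whose volume is at least $2/3$ of the supremum over all realizations. It has the correct diffeomorphism type and recovers all pairwise distances. At the smallest permitted $h$, the error from $O(N\log N)$ edges is $O(N^{-1/\nu+\epsilon})$, essentially the spacing of the samples. The number of edges is optimal up to the logarithm, since no sample may be isolated.

### II.C. Arbitrary endpoint errors

The guarantee in [1] places the output within $h$ of the true endpoint, but does not describe its distribution. For larger $h$ we can dispense with that information, provided the realization does not tear the data apart.

**Proposition 1.** *Let $0<t\le t_\nu$ and $L\ge1$. From each sample, follow one geodesic of length $t$ in an independent uniform direction, and join the sample to an arbitrary sample within $h$ of the endpoint. There is $C=C(\mathcal M,t,\mathsf p,L)$ such that, if $C(\log N/N)^{1/(2\nu-1)}\le h\le1/C$, then with probability at least $1-1/N$ every $L$-Lipschitz realization is $Ch\log(1/h)$-accurate.*

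*Proof:* see SI, Sec. II.C.

For large $N$, the lower bound on $h$ is weaker than the one required in [1, Proposition 2]. A Lipschitz bound can be enforced through extrinsic coordinates, since extrinsic distances do not exceed intrinsic ones.

## III. Illustration: the flat torus

One might expect the error in all distances to be proportional to the error in the measured one. This fails even for a flat torus.

**Proposition 2.** *For every $\nu\ge2$ and $0<t\le t_\nu$ there are an admissible flat torus $(\mathcal M,g)$ and $c>0$ with the following property. For all small $h$ there is an admissible metric $g'$ on $\mathcal M$ such that*
$$|d-t|\le h\ \Longrightarrow\ |d'-t|\le2h,\qquad\text{but}\qquad \sup|d'-d|\ge c\,h\log(1/h).$$

*Proof:* see SI, Sec. II.C.

The perturbation oscillates with period $t$ along one direction, and its amplitude has a logarithmic peak around a line in that direction. A segment of length $t$ averages out the oscillation, whereas a segment of length $t/2$ does not. The identity map is a realization of every spray graph, and moving two points to nearby samples changes their distances by $O(h)$. So the orders in Theorem 1(ii) and Theorem 2(b) cannot be improved.

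## IV. Discussion and Related Work

Beckman and Quarles [2] proved that a self-map of $\mathbb R^\nu$, $\nu\ge2$, that preserves one distance is an isometry. Tyszka [3] gave versions based on finite configurations. Mainkar and Schmidt [4] conjectured a Riemannian analogue and proved cases of it. Those are exact statements, corresponding to the limit $\eta\to0$ of Theorem 1. Our subject is the sharp dependence on the error, and the passage to graphs too sparse to contain rigid configurations around a typical vertex.

The bipyramids and spindles in our Lemma 1 come from that tradition. We also use an interval version of Hyers' stability theorem for additive functions [5], and Karcher's center of mass [6]. The linearization of distance by a ray transform is standard in boundary rigidity [7]. The link between geodesic sprays and Sunada's spherical means [8] was suggested in [1], and the smoothing property of those means is central here.

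Fefferman, Ivanov, Lassas and Narayanan [9] reconstruct a manifold from noisy distances, observed for a positive proportion of nearby pairs. Huang, Jiradilok and Mossel [10] recover Riemannian distances efficiently from a random graph whose connection probability decreases with distance. They need average degree $N^{1/2}\operatorname{polylog}N$, and in the dense case their error is $N^{-1/(\nu+2)}$ up to logarithms. Dubin, Gorski and Michelen [11] approximate a manifold by the graph distance of sparse short-range graphs. Javanmard and Montanari [12] and Dani, Díaz, Hayes and Moore [13] locate points in a known geometry. These observation models differ from ours, so the rates are not directly comparable. All of them observe close pairs, which a spray graph never does.

Our results have several limitations. The constant $C$ comes partly from compactness arguments and is not explicit. The competitor must have dimension $\nu$, so we do not analyze the three-dimensional layouts of surfaces used in [1]. The sharpness in Proposition 2 concerns all realizations, and is not a statistical lower bound for every estimator. We do not know whether $O(\log N)$ partners suffice for the bound in Theorem 2(b), or whether a realization can be found in polynomial time.

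## References

[1] A. Kumar and M. Sarovar, Manifold learning via quantum dynamics, arXiv:2112.11161.

[2] F. S. Beckman and D. A. Quarles, On isometries of Euclidean spaces, Proc. Amer. Math. Soc. 4 (1953).

[3] A. Tyszka, Discrete versions of the Beckman–Quarles theorem, Aequationes Math. 59 (2000).

[4] M. Mainkar and B. Schmidt, Preserve one, preserve all, preprint (2019).

[5] D. H. Hyers, On the stability of the linear functional equation, Proc. Natl. Acad. Sci. USA 27 (1941).

[6] H. Karcher, Riemannian center of mass and mollifier smoothing, Comm. Pure Appl. Math. 30 (1977).

[7] V. A. Sharafutdinov, *Integral Geometry of Tensor Fields* (VSP, 1994).

[8] T. Sunada, Spherical means and geodesic chains on a Riemannian manifold, Trans. Amer. Math. Soc. 267 (1981).

[9] C. Fefferman, S. Ivanov, M. Lassas and H. Narayanan, Reconstruction of a Riemannian manifold from noisy intrinsic distances, SIAM J. Math. Data Sci. 2 (2020).

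[10] H. Huang, P. Jiradilok and E. Mossel, Reconstructing Riemannian metrics from random geometric graphs, arXiv:2511.05434.

[11] K. Dubin, C. Gorski and M. Michelen, The geometry of the giant component of random geometric graphs, arXiv:2606.01627.

[12] A. Javanmard and A. Montanari, Localization from incomplete noisy distance measurements, Found. Comput. Math. 13 (2013).

[13] V. Dani, J. Díaz, T. P. Hayes and C. Moore, Reconstruction of random geometric graphs: breaking the Ω(r) distortion barrier, arXiv:2107.14323.

[14] P. Buser and H. Karcher, *Gromov's Almost Flat Manifolds*, Astérisque 81 (1981).

[15] C. D. Sogge, *Fourier Integrals in Classical Analysis*, 2nd ed. (Cambridge, 2017).

[16] J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012).

---

# Supplementary Information

## I. Notation and standard facts

We rescale both metrics so that $t=1$, and write $h$ for $h/t$. Sectional curvatures are then bounded by $\kappa=t^2$ in absolute value, and injectivity radii are at least $\kappa^{-1/2}$.

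| Symbol | Meaning |
|---|---|
| $S\mathcal M,\ \Phi^s,\ X$ | Unit tangent bundle, geodesic flow, and its generator. |
| unit pair | A pair $(x,y)$ with $d(x,y)=1$. Its points are called *neighbors*. |
| $v,\ w$ | Unit tangents at $x$ and $y$ of the geodesic from $x$ to $y$. A unit pair is identified with $v\in S\mathcal M$, and $w=\Phi^1v$. |
| $v',\ w'$ | The same vectors for the images of $x,y$ in $\mathcal M'$. |
| $\log_x$ | Inverse of $\exp_x$. |
| $k$ | A symmetric 2-tensor, also viewed as the function $k(v)=k(v,v)$ on $S\mathcal M$. |
| $I_sk$ | $\int_0^s k\circ\Phi^\sigma\,d\sigma$. |

We use three standard consequences of Jacobi field comparison [6], [14, §6]. They hold in both manifolds, on balls of radius $R$ with $\kappa R^2$ small.

**(G1)** In normal coordinates, the coordinate frame is within $O(\kappa R^2)$ of the radially parallel frame. In the latter frame, $\log_xy-(y-x)$ vanishes at $x=y$ and has derivative $O(\kappa R^2)$ in $(x,y)$.

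**(G2)** The Hessian of $\frac12d(x,\cdot)^2$ is the identity in the radial direction, and is within $O(\kappa d^2)$ of the identity on its orthogonal complement. The function $d(x,\cdot)$ is convex.

**(G3)** If $\frac12\le d(x,y)\le2$ and $|\xi|,|\zeta|\le\frac18$, then
$$d(\exp_x\xi,\exp_y\zeta)=d(x,y)+\langle\zeta,w\rangle-\langle\xi,v\rangle+O(|\xi|^2+|\zeta|^2).$$

We also use the smoothing property of spherical means.

**(S)** For smooth $\beta$ on $S\mathcal M$, let $A\varphi(x)=\int_{S_x\mathcal M}\beta(v)\varphi(\exp_xv)\,dv$. This operator is bounded on Lipschitz functions, and on $L^p$ uniformly in $1\le p\le\infty$. Since $1$ is below the injectivity radius, it is a Fourier integral operator of order $-(\nu-1)/2$ associated with two canonical graphs. It therefore maps $H^s$ to $H^{s+1/2}$ for all real $s$ [15, Ch. 6]. Hence a product of $J:=\nu+5$ such operators maps $H^{-1}$ to $C^1$. The same holds for matrices of such operators.

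## II. Theoretical proofs

### II.A. Proof of Theorem 1

Until the end of the proof of part (i), the constants $C$ and $O(\cdot)$ depend only on $\nu$.

A *framework* is a finite graph with its vertices placed in $\mathbb R^\nu$, with edges of positive length. It is *independent* if the map from placements to edge lengths is a submersion there. Equivalently, it has no nonzero equilibrium stress. A *rod of length $\ell>0$* is a connected independent framework with unit edges and two terminal vertices, such that the terminals are at distance $\ell$ in every placement with unit edges. Placements need not be injective.

**Lemma 1.** *The lengths of rods are dense in $(0,\infty)$.*

*Proof.* Two operations preserve independence. The first adds a vertex whose edges have linearly independent directions.

The second replaces edges of an independent framework by independent frameworks, each attached at two terminals. To check this, restrict an equilibrium stress to one inserted piece. Its total force and torque vanish, so its resultants at the two terminals are opposite and lie along the line joining them. These resultants define an equilibrium stress of the outer framework, so they vanish. The stress on each piece then vanishes too. In particular, a product of rod lengths is a rod length.

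Two unit simplices on a common facet form an independent bipyramid, with tips at distance $\ell_*=\sqrt{2+2/\nu}$. In any unit placement the tips are at distance $\ell_*$ or $0$. Insert bipyramids for the long sides of a triangle with sides $\ell_*,\ell_*,1$. The unit side excludes the value $0$, so $\ell_*$ is a rod length.

Now take a regular unit simplex with $\nu-1$ vertices. The points at distance $\ell_*$ from all its vertices form a circle of radius $R$, where
$$R^2=\ell_*^2-\frac{\nu-2}{2(\nu-1)}>\frac32 .$$
A unit chord subtends an angle $\vartheta$ with $\cos\vartheta=1-1/(2R^2)$. This is a rational number in $(2/3,1)$, so $\vartheta/\pi$ is irrational.

Place $x_0,\dots,x_j$ on the circle at angles $0,\vartheta,\dots,j\vartheta$, joining each to the simplex and to its predecessor. For $0<i<j$, add a vertex joined to $x_{i-1}$ at distance $1$ and to $x_{i+1}$ at distance $\ell_*$. This triangle is nondegenerate because $1<|x_{i+1}-x_{i-1}|<2$. The framework is therefore independent.

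In any placement with these lengths, the added vertices force $x_{i+1}\ne x_{i-1}$. So the points advance around the circle in one direction. After inserting rods for the edges of length $\ell_*$, we obtain a rod of length $2R|\sin(j\vartheta/2)|$. These lengths are dense in $(0,2R)$, and we may multiply them by powers of $\ell_*$. ∎

**Lemma 2.** *Let $\delta_1>0$. If $\kappa,\eta$ are small in terms of $\nu,\delta_1$, then $|d'(fx,fy)-d(x,y)|\le C\delta_1$ whenever $d(x,y)\le30$.*

*Proof.* It suffices to treat $d(x,y)\ge\delta_1$. Closer pairs are handled through a third point whose distance from $x$ lies in $(2\delta_1,3\delta_1)$.

Given $\ell\in[\delta_1,30]$, choose rod lengths $\ell_2<\delta_1/2$ and $\ell_1$ with $|\ell_1-\ell|<\ell_2$. Join the two rods at one terminal, with the free terminals at distance $\ell$. Their axes are not parallel. The stress argument of Lemma 1 therefore shows that the edge-length map is a submersion even when the free terminals are held fixed.

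Suppose $\kappa$ is small and $d(x,y)$ is close to $\ell$. By (G1) and the implicit function theorem, $x,y$ are the free terminals of a placement in $\mathcal M$ with unit edges, close to this model in normal coordinates.

In normal coordinates at $fx$, the image of this placement is bounded and has edge lengths $1+o(1)$ as $\kappa,\eta\to0$. By compactness it is $o(1)$-close to a Euclidean unit placement. Hence $|d'(fx,fy)-\ell_1|\le\ell_2+o(1)$. Finitely many values of $\ell$ suffice to cover $[\delta_1,30]$. ∎

Let $\delta$ be a small constant depending only on $\nu$, and take $\kappa,\eta\le\delta^2$ small in terms of it. By Lemma 2, (G1) and polarization, $f$ nearly preserves inner products in normal coordinates at any point $o$ and at $fo$. After an orthogonal change of the latter coordinates,
$$|f(x)-x|\le\delta^2\quad\text{on }B(o,10).$$
We call such coordinates *adapted*.

Let $(x,y)$ and $(x_1,y_1)$ be unit pairs in $B(o,9)$, with $d(x,x_1),d(y,y_1)\le2\delta$. On the coordinate segment between their images, the gradient of $d'$ is $(x-y,y-x)+O(\delta)$. The mean value theorem gives
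$$\langle (fy_1-fy)-(fx_1-fx),\,y-x\rangle=O\big(\delta|fx_1-fx|+\delta|fy_1-fy|+\eta\big).\tag{1}$$

**Lemma 3.** *In adapted coordinates, $|f(x)-x|\le C\delta|x|+C\eta$ on $B(o,1)$.*

*Proof.* This is clear for $|x|\ge\delta$. Fix $0<r<\delta$ and put
$$S=r^{-1}\sup\{d'(fx,fx_1):d(x,x_1)\le2r\},\qquad e=\delta S+\eta/r .$$
The supremum is over all of $\mathcal M$, and is finite by Lemma 2.

Let $x\in B(o,3)$ and $0<d(x,x_1)\le2r$, and let $v$ be a unit vector orthogonal to $x_1-x$. By (G3), the function $v_1\mapsto d(x_1,\exp_xv_1)-1$ changes sign within $O(\delta)$ of $v$. So $x$ and $x_1$ have a common neighbor $y=x+v+O(\delta)$. Applying (1) with $y_1=y$ shows that the component of $fx_1-fx$ orthogonal to $x_1-x$ is $O(er)$.

In particular, for every unit vector $v$ at $x$ and $x_1=\exp_x(rv)$,
$$fx_1-fx=\mu(v)(x_1-x)+O(er),\qquad|\mu(v)|\le CS .$$

Suppose $v_1,v_2$ are based at the same point and make an angle in $[\pi/4,3\pi/4]$. The orthogonal estimate for the third side of the resulting triangle gives $\mu(v_1)=\mu(v_2)+O(e)$. By passing through a third vector, this holds at any angle.

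Next, apply (1) to the pairs $(\gamma(0),\gamma(1))$ and $(\gamma(r),\gamma(1+r))$ on a geodesic $\gamma$. This gives $\mu(\Phi^1v)=\mu(v)+O(e)$. Every point of $B(o,1)$ has a common neighbor with $o$. Hence $\mu=\mu_0+O(e)$ over this ball, for a single number $\mu_0$.

Summing over $\lfloor1/r\rfloor$ steps along a ray from $o$, and using $|f(x)-x|\le\delta^2$, gives $\mu_0=1+O(e+\delta)$. Thus
$$f(x)=x+O((e+\delta)r)\qquad\text{for }|x|=r .$$
The center $o$ was arbitrary, and any two points within $2r$ of each other lie at distance $r$ from a common point. So $S\le C(1+e)$. For small $\delta$ this gives $e\le C(\delta+\eta/r)$. ∎

Put $\rho=\sqrt\eta$.

**Lemma 4.** *There is a smooth map $F$ with $d'(F,f)\le C\eta$ and $\|F^*g'-g\|_\infty\le C\delta$, such that for each unit pair there is $\lambda>0$ with*
$$dF_x^*v'=\lambda v+O(\rho),\qquad dF_y^*w'=\lambda w+O(\rho).\tag{2}$$

*Proof.* Let $U_x(\xi)=\log_{fx}f(\exp_x\xi)$. For now, $v',w'$ refer to $f$.

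Suppose $|\xi|,|\zeta|=O(\rho)$ and $\langle\xi,v\rangle=\langle\zeta,w\rangle$. By (G3), the points $\exp_x\xi$ and $\exp_y\zeta$ are at distance $1+O(\eta)$. By Lemma 3, so are their images. Applying (G3) in $\mathcal M'$ gives
$$\langle U_x(\xi),v'\rangle=\langle U_y(\zeta),w'\rangle+O(\eta).\tag{3}$$
Up to $O(\eta)$, the left side therefore depends only on $\langle\xi,v\rangle$.

Apply this to an orthonormal basis $v_1,\dots,v_\nu$ and to $v_0=\nu^{-1/2}\sum v_i$. We have $v_0'=\sum c_iv_i'$ with $c_i=\nu^{-1/2}+O(\delta)$. Put
$$\varphi_i(s)=c_i\langle U_x(sv_i),v_i'\rangle,\qquad \varphi(s)=\langle U_x(s\nu^{-1/2}v_0),v_0'\rangle .$$
With $R=10\rho$, we obtain
$$\sum_i\varphi_i(\xi_i)=\varphi\Big(\sum_i\xi_i\Big)+O(\eta)\qquad\text{for }|\xi_i|\le R .$$
Taking one nonzero coordinate gives $\varphi_i=\varphi+O(\eta)$. Taking two shows that $\varphi$ is additive up to $O(\eta)$.

Subtract a linear function so that $\varphi(R)=0$, and let $B=\sup_{[0,R]}|\varphi|$, which is finite. Doubling gives $|\varphi|\le B/2+O(\eta)$ on $[0,R/2]$. The relation $\varphi(s)=-\varphi(R-s)+O(\eta)$ gives the same bound on $[R/2,R]$. So $B=O(\eta)$, and also $\varphi(-s)=-\varphi(s)+O(\eta)$. Hence there is a linear map $L_x$ with
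$$U_x(\xi)=L_x\xi+O(\eta)\qquad\text{for }|\xi|\le10\rho .$$
By Lemma 3, $L_x=I+O(\delta)$ in adapted coordinates at $x$. By (3), relation (2) holds with $L$ in place of $dF$ and $\lambda=\langle L_xv,v'\rangle$.

It remains to glue these approximations. Take a maximal $\rho$-separated set $\{x_i\}$, and a smooth partition of unity $\chi_i$ supported in $B(x_i,2\rho)$ with $|d\chi_i|\le C/\rho$. Let $\Lambda_i=\exp_{fx_i}\circ L_{x_i}\circ\log_{x_i}$. Define $F(x)$ as the center of mass [6], characterized by
$$\sum_i\chi_i(x)\log_{F(x)}\Lambda_i(x)=0 .$$
Then $F$ is smooth and $d'(F,f)=O(\eta)$.

Use normal coordinates at $x$ and $fx$. By (G1), each relevant $\Lambda_i$ is $O(\rho^2)$-close in $C^1(B(x,\rho))$ to an affine map. It is also uniformly $O(\rho^2)$-close to $L_x$ there. So $d\Lambda_i=L_x+O(\rho)$. Differentiating the defining equation now gives $dF_x=L_x+O(\rho)$. Finally, replacing $f$ by $F$ changes $v',w'$ by $O(\eta)$. ∎

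**Lemma 5.** *For small $\kappa$, every continuous symmetric 2-tensor satisfies*
$$\|k\|_\infty\le C\big(\|I_1k\|_\infty+\|k\circ\Phi^1-k\|_\infty\big).$$

*Proof.* Let $K=\|k\|_\infty$ and $D=\|k\circ\Phi^1-k\|_\infty$. Fix a large integer $j$, and suppose $\kappa j^3\le1$.

Let $\gamma$ be a unit-speed geodesic and $0<s\le1$. Since spheres are connected, there is a point $y$ at distance $j$ from both $\gamma(s)$ and $\gamma(2j)$. By (G1), the sides of this triangle are parallel to within $O(j^{-1/2})$.

We can therefore pass from $\dot\gamma(s)$, through $y$ and $\dot\gamma(2j)$, to $\dot\gamma(0)$ using $4j$ unit steps of the flow and three turns of angle $O(j^{-1/2})$. A turn of angle $\vartheta$ changes $k$ by at most $2K\vartheta$. So
$$|k(\dot\gamma(s))-k(\dot\gamma(0))|\le Cj^{-1/2}K+4jD .$$
Averaging over $s$ gives $K\le\|I_1k\|_\infty+Cj^{-1/2}K+4jD$. Choose $j$ with $Cj^{-1/2}\le1/2$. ∎

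**Proof of part (i).** Let $k=F^*g'-g$ and $K=\|k\|_\infty\le C\delta$. Write $dF$ as a linear isometry composed with $(I+k)^{1/2}$. Solving (2) for the unit vectors $v',w'$ and taking norms gives
$$\lambda=1+\tfrac12k(v)+O(K^2+\rho)=1+\tfrac12k(w)+O(K^2+\rho).$$
Consequently
$$\|k\circ\Phi^1-k\|_\infty\le C(K^2+\rho),\tag{4}$$
$$dF\,v=v'+O(K+\rho),\qquad dF\,w=w'+O(K+\rho).\tag{5}$$

We next show that $F$ maps geodesics to nearly straight curves. Let $\gamma:\mathbb R\to\mathcal M$ be a unit-speed geodesic and $c=F\circ\gamma$. Express vectors along $c$ in a parallel frame, and set
$$T=\dot c,\qquad\Theta=\sup_{|s-s'|\le1}|T(s)-T(s')|,\qquad z_a(s)=-\log_{c(s)}c(a).$$
For $|s-a|\le1$, (G2) gives $|\dot z_a-T|\le C\kappa|z_a\wedge T|$. Moreover $|z_a\wedge T|\le C\big(|z_a-\int_a^sT|+\Theta\big)$. By Gronwall's inequality,
$$z_a(s)=\int_a^sT+O(\kappa\Theta|s-a|).\tag{6}$$

Put $\bar T(a)=\int_a^{a+1}T$. Apply (6) to $z_a(a+1)$ and $z_{a+1}(a)$, and use (5). Both $T(a)$ and $T(a+1)$ then equal $\bar T(a)+O(K+\rho+\kappa\Theta)$. Their difference is the derivative of $\bar T$. Hence $\Theta\le C(K+\rho+\kappa\Theta)$, and so $\Theta\le C(K+\rho)$.

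By (6), the angle between $z_0(s)$ and $T(s)$ is $O(\Theta)$ for $0<s\le1$. The derivative of $d'(c(0),c(s))$ is therefore $|T|+O(\Theta^2)$. Integrating,
$$d'(F\gamma(0),F\gamma(s))=s+\tfrac12I_sk(\dot\gamma(0))+O(K^2+\eta),\qquad0\le s\le1.\tag{7}$$

At $s=1$ this gives $\|I_1k\|_\infty\le C(K^2+\eta)$. Together with (4) and Lemma 5, it yields $K\le C(K^2+\rho)$. Since $K\le C\delta$, we conclude that $K\le C\rho$. Finally, $F$ is a local isometry from the complete manifold $(\mathcal M,F^*g')$, so it is a covering. ∎

**Proof of part (ii).** Constants may now depend on the rescaled manifold $\mathcal M$. We know that $\|I_1k\|_\infty\le C\eta$. For functions on $S\mathcal M$, define
$$\|u\|_*=\sup\Big\{\Big|\int u\varphi\Big|:\ \varphi\in C^\infty(S\mathcal M),\ \|\varphi\|_{W^{1,1}}\le1\Big\}.$$
Multiplication by smooth functions, composition with $\Phi^s$ for bounded $s$, and fiberwise integral operators with smooth kernels are all bounded in this norm. For a smooth vector field $Y$, we have $\|Yu\|_*\le C_Y\|u\|_\infty$.

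Let $\Pi_2$ be the fiberwise orthogonal projection onto quadratic forms. If $Y$ is vertical, then $Y\Pi_2$ is a fiberwise integral operator with smooth kernel, so
$$\|Yk\|_*\le C_Y\|k\|_* .\tag{8}$$

*Step 1: every smooth symmetric 2-tensor satisfies $\|k\|_*\le C\|I_1k\|_\infty$.* Let $Ak=\Pi_2(k\circ\Phi^1)$, which is a matrix of spherical means. Since $k\circ\Phi^1-k=XI_1k$, and by (S),
$$\|k-A^Jk\|_*\le C\|I_1k\|_\infty,\qquad\|A^Jk\|_{C^1}\le C\|k\|_{H^{-1}}\le C\|k\|_* .$$
Suppose that $\|k_i\|_*=1$ and $\|I_1k_i\|_\infty\to0$. A subsequence of $A^Jk_i$ converges uniformly to a continuous tensor $k_\infty$, and along it $\|k_i-k_\infty\|_*\to0$. Thus $k_\infty\ne0$ and $I_1k_\infty=0$. Differentiating along the flow gives $k_\infty\circ\Phi^1=k_\infty$. This contradicts Lemma 5.

*Step 2: $\|ZI_sk\|_*\le C_Z\eta$ for every smooth vector field $Z$, uniformly in $0\le s\le1$.* Let $\mathcal V_\sigma$ be the preimage of the vertical bundle under $d\Phi^\sigma$. There are no conjugate points at distance $1$, so $\mathcal V_\sigma\oplus\mathcal V_{\sigma+1}$ is the contact distribution. We may thus write
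$$Z=\beta X+Y_\sigma+Y'_\sigma,\qquad Y_\sigma\in\mathcal V_\sigma,\quad Y'_\sigma\in\mathcal V_{\sigma+1},$$
smoothly in $\sigma$, with $\beta$ independent of $\sigma$. Then
$$ZI_sk=\beta\,(k\circ\Phi^s-k)+\int_0^s\Big[Y_\sigma(k\circ\Phi^\sigma)+Y'_\sigma(k\circ\Phi^{\sigma+1})\Big]d\sigma-\int_0^sY'_\sigma\,\partial_\sigma\big((I_1k)\circ\Phi^\sigma\big)\,d\sigma .$$
The first two terms have norm $O(\eta)$, by Step 1 and (8). In the last, integrate by parts in $\sigma$. Every resulting term is a smooth vector field applied to a function of size $O(\eta)$, so it also has norm $O(\eta)$.

*Step 3: summation over scales.* Work in finitely many charts of $S\mathcal M$. Let $u=I_sk$ and $u_r=u*\chi_r$, where $\chi_r(z)$ is a standard mollifier at scale $r\le r_0$. We have
$$r\partial_r\chi_r=-\operatorname{div}(z\chi_r),\qquad\|z\chi_r\|_{W^{1,1}}\le C .$$
Step 2 therefore gives $|r\partial_ru_r|\le C\eta$, while Step 1 gives $|u_{r_0}|\le C\eta$. We may assume $\eta<r_0$, and then $|u_\eta|\le C\eta\log(1/\eta)$.

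By (7), $u$ is within $O(\eta)$ of a $C$-Lipschitz function, so $|u-u_\eta|\le C\eta$. Thus $\|I_sk\|_\infty\le C\eta\log(1/\eta)$.

For $d(x,y)\le1$ we have $d_F(x,y)=d'(Fx,Fy)$, so (7) proves the claim for these pairs. For general pairs, cut a minimizing geodesic of either metric into boundedly many pieces of $g$-length at most $1$. ∎

### II.B. Proof of Theorem 2

Constants may now depend on $\mathcal M,t,\mathsf p$. They do not depend on the realization, on $N,h,n$, or on the exponent $p$ below. We embed $\mathcal M$ isometrically in a Euclidean space, so that tangent vectors at different points can be compared.

**Reduction to random unit pairs.** Let $\hat{\mathcal M}=\mathcal M\times[0,1]$ and $\Omega=S\mathcal M\times[0,1]^2$, each with its natural probability measure $|\cdot|$. A point of $\Omega$ is a pair $(\hat x,\hat y)$ in $\hat{\mathcal M}$ lying over a unit pair $(x,y)$. By Liouville's theorem, both $\hat x$ and $\hat y$ are uniform. Spherical means act on functions on $\hat{\mathcal M}$ by first averaging out the extra coordinate.

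Partition $\mathcal M$ into the Voronoi cells of a maximal $h/4$-separated set. They have diameter at most $h/2$ and volume comparable to $h^\nu$. By Chernoff's bound, with probability at least $1-N^{-2}$ each contains a number of samples comparable to $Nh^\nu$. Fix such a set $V$.

For each cell $W$, divide $[0,1]$ into equal intervals $J_a$, indexed by $a\in V\cap W$, and put $Q_a=W\times J_a$. The sets $Q_a$ partition $\hat{\mathcal M}$, and $|Q_a|\asymp1/N$. We call $a$ the *label* of the points of $Q_a$, and view functions on $V$ as functions on $\hat{\mathcal M}$.

Conditionally on $\hat x\in Q_a$, the label of $\hat y$ lies in $\Sigma_a$. It takes each value with probability at most $Ch^{\nu-1}/(Nh^\nu)=C/(Nh)$. Since $\Sigma_a$ has at most $CNh$ elements, the uniform law on $\Sigma_a$ dominates a constant multiple $c$ of this law.

We can therefore couple the graph with independent points $\omega_{a,i}\in\Omega$, for $i\le m=\lfloor cn/2\rfloor$, where $\omega_{a,i}$ is uniform subject to $\hat x\in Q_a$. With probability at least $1-N^{-2}$, the two labels of every $\omega_{a,i}$ form an edge.

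For a function $\psi$ on $\Omega$, define two functions on $V$ and an empirical measure:
$$\mathsf S\psi(a)=\frac1m\sum_i\psi(\omega_{a,i}),\qquad\bar{\mathsf S}\psi(a)=\mathbb E[\psi\mid\hat x\in Q_a],\qquad\hat{\mathbb P}=\sum_{a,i}\frac{|Q_a|}m\delta_{\omega_{a,i}} .$$
We use three partitions of $\Omega$. The first two are by the labels of $\hat x$ and of $\hat y$. The third is by the Voronoi cells of a maximal $r$-separated set in $S\mathcal M$, where $r=N^{-1/(2\nu-1)}$. All their atoms have measure at least $c/N$.

**Lemma 6.** *If $m\ge C\log N$, the following hold with probability at least $1-N^{-2}$.*

*(a) For each $a$ and each unit vector in $T_a\mathcal M$, at least $cm$ of the initial directions of the $\omega_{a,i}$ make an angle at most $\pi/4$ with it.*

*(b) Every atom $P$ of the three partitions satisfies $|P|/2\le\hat{\mathbb P}(P)\le2|P|$.*

*(c) Let $\beta$ be one of $1,\ v_j,\ v_jv_l,\ v_jw_l$, in ambient components. For every function $\theta$ that is constant on the atoms of one of the partitions, and every $q\ge2$,*
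$$\|(\mathsf S-\bar{\mathsf S})(\beta\theta)\|_q\le C(\log N/m)^{1/q}\|\theta\|_q .$$

*Proof.* Parts (a) and (b) follow from Chernoff's bound, using a finite net of directions in (a).

For (c), use orthonormal bases of normalized indicator functions. The matrix of $\theta\mapsto\mathsf S(\beta\theta)$ is a sum of independent matrices $Z_{a,i}$. Each has the single entry $m^{-1}(|Q_a|/|P|)^{1/2}\beta(\omega_{a,i})$, in position $(a,P)$, where $P$ is the atom containing $\omega_{a,i}$. Thus $\|Z_{a,i}\|\le C/m$.

The matrix $\sum\mathbb EZZ^{\mathsf T}$ is diagonal, with entries at most $C/m$. The matrix $\sum\mathbb EZ^{\mathsf T}Z$ is diagonal, with $P$-entry at most
$$\frac1{m|P|}\sum_a|Q_a|\Pr[P\mid\hat x\in Q_a]=\frac1m .$$

The matrix Bernstein inequality [16, Theorem 1.6] states the following. Suppose independent centered $d_1\times d_2$ matrices have norm at most $L$, and both variance sums have norm at most $\sigma^2$. Then their sum has norm at least $s$ with probability at most $(d_1+d_2)\exp(-s^2/(2\sigma^2+2Ls/3))$.

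Applied to $Z_{a,i}-\mathbb EZ_{a,i}$, this proves (c) for $q=2$. For $q=\infty$ the operator has norm at most $2$. The Riesz–Thorin theorem gives the remaining cases. ∎

The rest of the proof is deterministic. The first approximation comes from a version of rigidity that tolerates exceptional pairs.

**Lemma 7.** *For every $\delta_2>0$ there is $\sigma>0$ with the following property. Suppose $\hat f:\hat{\mathcal M}\to\mathcal M'$ is measurable, and $|d'(\hat f\hat x,\hat f\hat y)-1|\le\sigma$ outside a subset of $\Omega$ of measure $\sigma$. Then there is a measurable map $\tilde f:\mathcal M\to\mathcal M'$ of defect at most $\delta_2$ with $\|\min\{1,d'(\hat f,\tilde f)\}\|_2\le\delta_2$.*

*Proof.* Otherwise, take counterexamples $f_j:\hat{\mathcal M}\to\mathcal M_j'$ with $\sigma=2^{-j}$. Write $D_j$ for the distance between the images of two points under $f_j$. By the Borel–Cantelli lemma, $D_j\to1$ on almost every unit pair. Call these pairs *regular*. Below, every point carries its own extra coordinate, which we suppress.

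*Step 1: coarse rigidity.* Consider the unit placements in $\mathcal M$ of one of the graphs in Lemma 2. Near the placements constructed there, they form a manifold, and its projection to the two free terminals is a submersion. Its projection to each edge, viewed in $S\mathcal M$, is also a submersion. Indeed, this holds in the Euclidean model by using rigid motions, and it persists by (G1).

Preimages of null sets under submersions are null. By Fubini's theorem, almost every terminal pair thus has a placement with only regular edges. The proof of Lemma 2 now gives $\limsup_j|D_j-d|\le C\delta_1$ for almost every pair with $d\le30$.

Let $\mathcal M_0$ be the full-measure set of points for which this holds with almost every partner. Passing through a generic point near one end, we obtain the same bound, with a larger $C$, for all pairs in $\mathcal M_0$ with $d\le20$. So for any finite subset of $\mathcal M_0$ within distance $10$ of one of its points, adapted coordinates exist for all large $j$. In them, (1) holds for regular pairs, with $o(1)$ in place of $\eta$.

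*Step 2: continuity.* Let $\operatorname{osc}(s)$ be the essential supremum of $\limsup_jD_j$ over pairs with $d\le s$. It is finite for $s\le1$. We claim that $\operatorname{osc}(s)\le\frac12\operatorname{osc}(Cs)$ for small $s$.

Consider paths $x,y,z,y_1,x_1$ of four unit steps, in which the two edges at $y$ are not parallel and neither are the two at $z$. These paths form a manifold. Its projections to each edge, to $(y,y_1)$ and to $(x,x_1)$ are submersions. So for almost every $(x,x_1)$, a dense set of the paths joining them is *good*: their edges are regular, their vertices lie in $\mathcal M_0$, and $(y,y_1)$ avoids the null set in the definition of $\operatorname{osc}(Cs)$.

Fix such a pair with $0<d(x,x_1)\le s$. Take $y=\exp_xv$ with $|v|=1$ and $d(x_1,y)\ne1$. Reach $z$ by turning through the angle $1/20$ at $y$. By (G1) and the implicit function theorem, $x_1$ and $z$ have a common neighbor $y_1$ with $d(y,y_1)<Cs$. Perturb this path to a good one. Do this for finitely many directions $v$ forming a $1/20$-net.

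In adapted coordinates, put $U=f_jx_1-f_jx$ and $W=f_jy_1-f_jy$. Two applications of (1) give
$$\langle W,z-y\rangle=O(\delta|W|)+o(1),\qquad\langle U-W,y-x\rangle=O(\delta|U|+\delta|W|)+o(1).$$
Also $|(z-y)-(y-x)|\le1/20+O(\delta)$. Choosing the path whose direction is closest to that of $U$, we get $|U|\le\frac14|W|+o(1)$. This proves the claim, and hence $\operatorname{osc}(s)\to0$ as $s\to0$.

*Step 3: construction of $\tilde f$.* Cover $\mathcal M$ by finitely many open balls $B_i$ of radius $s$, where $\operatorname{osc}(2s)<\delta_2/3$. Choose a point $z_i$ over $B_i$ such that $\limsup_jD_j(z_i,x)<\delta_2/3$ for almost every $x$ over $B_i$. Put $\tilde f_j(x)=f_j(z_i)$, where $i$ is the first index with $x\in B_i$.

If $B_i\times B_l$ contains a unit pair, it contains a set of unit pairs of positive measure. Hence $\limsup_j|D_j(z_i,z_l)-1|\le2\delta_2/3$. So $\tilde f_j$ has defect at most $\delta_2$ for large $j$. The $L^2$ bound for large $j$ follows from Fatou's lemma. This contradicts the choice of $f_j$. ∎

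Fix a realization $(\mathcal M',f)$. Say that it is *$\eta$-close* if there is a map $\tilde f:\mathcal M\to\mathcal M'$ of defect at most $\eta$ such that the function $a\mapsto\min\{1,d'(fa,\tilde fa)\}$ has $L^2$ norm at most $\eta$. For $p\ge4\nu$, put
$$\Gamma=(\log N/m)^{1/(2p)}+h^{1/(2p)},\qquad\alpha=\frac1{4\nu-2}.$$

Let $\Pi$ denote averaging over the sets $Q_a$. The Poincaré inequality and interpolation give $\|(I-\Pi)\varphi\|_2\le Ch^{1/2}\|\varphi\|_{H^{1/2}}$ for functions on $\mathcal M$. By (S) and the Riesz–Thorin theorem, any fixed spherical mean $A$ therefore satisfies
$$\|(I-\Pi)A\|_{q\to q}\le C\Gamma\qquad(q=p,\,2p).\tag{9}$$

**Lemma 8.** *Suppose $\Gamma$ and $\eta$ are below a small constant, $\eta\ge h$, and the realization is $\eta$-close. Let $F$ be the covering that Theorem 1 associates with $\tilde f$, and let $e(a)=\min\{1,d'(fa,Fa)\}$. Then:*

*(a) $\|e\|_{2p}\le C\eta$;*

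*(b) the realization is $C\tau^{1-2\nu/p}$-close, where $\tau=h+\eta^{1+\alpha}$.*

*Proof.* We have $\|e\|_2\le C\eta$. By (5) and Theorem 1(i),
$$dF^*v'=v+O(\sqrt\eta),\qquad dF^*w'=w+O(\sqrt\eta).\tag{10}$$
Since $F$ is $2$-Lipschitz, this also holds for pairs at distance $1+O(h)$. The function $E=d'(Fx,Fy)-1$ on $S\mathcal M$ is $O(\eta)$. By (10) and the first variation formula, it is $C\sqrt\eta$-Lipschitz.

(a) Suppose $0<d'(fa,Fa)\le3$. By Lemma 6(a) and (10), at least $cm$ of the draws from $a$ give a partner $b$ for which $v'$ makes an angle at most $\pi/3$ with $-\log_{Fa}fa$. Convexity of $d'(Fb,\cdot)$ then gives
$$d'(Fb,fa)\ge1+e(a)/2-C\eta .$$
If $d'(fa,Fa)$ is zero or exceeds $3$, this inequality holds for every partner, by the triangle inequality. Since $d'(fa,fb)\le1+2h$, these partners satisfy $e(b)\ge e(a)/2-C\eta$. Therefore
$$e\le C\eta+C\,\mathsf S(e(\hat y)).$$

Let $A_0$ be the unweighted spherical mean, so that $\bar{\mathsf S}(e(\hat y))=\Pi A_0e$. By Lemma 6(c) and (9),
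$$e\le C\eta+CA_0e+R,\qquad\|R\|_{2p}\le C\Gamma\|e\|_{2p}.$$
The operator $A_0$ is positive, so we may iterate this $J$ times. By (S),
$$\|e\|_{2p}\le C\eta+C\|e\|_2+C\Gamma\|e\|_{2p},$$
which proves (a).

(b) *Linearization.* Put $u(a)=dF_a^{-1}\log_{Fa}fa\in T_a\mathcal M$ if $e(a)<1/10$, and $u(a)=0$ otherwise. Define functions on $\Omega$ by
$$Bu=\langle u(\hat y),w\rangle-\langle u(\hat x),v\rangle,\qquad\psi=Bu+E .$$
At a sampled pair with labels $a,b$, the edge constraint, (G3) and (10) give
$$|\psi|\le C\big(h+\sqrt\eta\,(e(a)+e(b))+e(a)^2+e(b)^2\big).$$
This bound is trivial if $e(a)$ or $e(b)$ is at least $1/10$. By part (a) and Lemma 6(b),
$$\|\psi\|_{L^p(\hat{\mathbb P})}\le C(h+\eta^{3/2})\le C\tau.\tag{11}$$

*The regular part of $u$.* Define
$$\mathsf P\psi=\nu\,\mathbb E[\psi v\mid\hat x],\qquad Au=\mathsf P\big(\langle u(\hat y),w\rangle\big).$$
The operator $A$ is a matrix of spherical means. Since $\nu\,\mathbb E[v\otimes v\mid x]$ is the projection onto $T_x\mathcal M$, we have $\mathsf PBu=Au-u+O(h)$. Thus
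$$u=Au+\mathsf PE-\mathsf P\psi+O(h).$$
Iterate this identity $J$ times, and set
$$u_0=A^Ju+\sum_{i=0}^{J-1}A^i\mathsf PE,\qquad u_1(a)=u(a)-u_0(a).$$
By (S), $u_0$ is a tangent vector field on $\mathcal M$ of size $O(\eta)$ and Lipschitz constant $O(\sqrt\eta)$. The remainder satisfies
$$\|u_1\|_p\le C\|\mathsf P\psi\|_p+Ch.\tag{12}$$

The function $\theta=Bu_0+E$ on $S\mathcal M$ is $C\sqrt\eta$-Lipschitz. Let $\bar\theta$ be its average over the cells of the third partition. Since $N\ge h^{-\nu}$, we have $r\le h^{1/2+\alpha}$. Hence $r\sqrt\eta\le\tau$, and
$$\theta=\bar\theta+O(\tau),\qquad\psi=Bu_1+\theta+O(h)=Bu_1+\bar\theta+O(\tau).\tag{13}$$

*The remainder is small.* We have $\mathsf P\psi=Au_1-u_1+\mathsf P\theta+O(h)$. Here $u_1$ is constant on each $Q_a$, and $\mathsf P\theta$ is $C$-Lipschitz. So (9) gives
$$\|(I-\Pi)\mathsf P\psi\|_p\le C\Gamma\|u_1\|_p+Ch .$$
Next, $\Pi\mathsf P\psi=\nu\bar{\mathsf S}(\psi v)$. By Jensen's inequality and (11), $\|\mathsf S(\psi v)\|_p\le C\tau$. By (13), Lemma 6(c) bounds the difference $(\mathsf S-\bar{\mathsf S})(\psi v)$. Combining these estimates with (12),
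$$\|u_1\|_p\le C\tau+C\Gamma\big(\|u_1\|_p+\|\bar\theta\|_p\big).$$
On the other hand, Lemma 6(b), (11) and (13) give
$$\|\bar\theta\|_p\le C\|\bar\theta\|_{L^p(\hat{\mathbb P})}\le C\tau+C\|u_1\|_p .$$
For small $\Gamma$, it follows that $\|u_1\|_p+\|\theta\|_p\le C\tau$.

*The improved map.* The function $\theta$ is $C$-Lipschitz on a manifold of dimension $2\nu-1$. Averaging over balls of radius $\tau$ gives $\|\theta\|_\infty\le C\tau^{1-2\nu/p}$.

Let $\tilde f_1(x)=\exp_{Fx}(dF\,u_0(x))$. By (G3) and (10), on unit pairs
$$d'(\tilde f_1x,\tilde f_1y)=1+\theta+O(\eta^{3/2}).$$
On $V$ we have $\min\{1,d'(f,\tilde f_1)\}\le C|u_1|+100e^2$, which has $L^2$ norm $O(\tau)$. This proves (b). ∎

**Completion of the proof.** Take $p$ large enough that $(1+\alpha)(1-2\nu/p)\ge1+\alpha/2$. Lemma 8(b) then replaces $\eta$ by at most
$$C_1h^{1-2\nu/p}+C_1\eta^{1+\alpha/2},$$
for a constant $C_1\ge1$. Fix a constant $\eta_0$ in the range of that lemma with $C_1\eta_0^{\alpha/2}\le1/4$. Put $\eta_*=4C_1h^{1-2\nu/p}$, which is below $\eta_0$ for large $N$. For $\eta_*\le\eta\le\eta_0$, an $\eta$-close realization is $\eta/2$-close.

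To start the iteration, let $\delta_2$ be a small multiple of $\eta_0$, and let $\sigma\le1$ be given by Lemma 7. Take a maximal $\sigma/3$-separated set $\{z_i\}$ in $\mathcal M'$. Let $S_i\subset\hat{\mathcal M}$ be the preimage under $f$ of the Voronoi cell of $z_i$. Let $T_i$ be the preimage of $\{z:|d'(z_i,z)-1|\le2\sigma/3\}$. Volume comparison gives $\sum|T_i|\le C\sigma^{-\nu}$.

If $h\le\sigma/6$, every sampled pair that starts in $S_i$ ends in $T_i$. By Lemma 6(c) and the Cauchy–Schwarz inequality,
$$\sum_i\Pr[\hat x\in S_i,\ \hat y\notin T_i]=\sum_i\big\langle1_{S_i},(\mathsf S-\bar{\mathsf S})1_{T_i}(\hat y)\big\rangle\le C\sigma^{-\nu/2}\sqrt{\log N/m}.$$
This is at most $\sigma$ when $n/\log N$ is large. Outside this exceptional set, the images of a unit pair are at distance within $\sigma$ of $1$. So Lemma 7 applies. By Lemma 3, the resulting map $\tilde f$ varies by $O(h+\delta_2)$ on each cell. The realization is therefore $\eta_0$-close, and hence $\eta_*$-close.

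Apply Lemma 8(a) with $\eta=\eta_*$. Since $|Q_a|\ge c/N$ and $h^{-\nu}\le N$,
$$\max_{a\in V}e(a)\le CN^{1/(2p)}\eta_*\le CN^{3/p}h .$$
When the right side is below $1$, Theorem 1(ii) gives
$$|d'(fa,fb)-d(a,b)|\le CN^{3/p}h\log(1/h)\tag{14}$$
whenever $d_F(a,b)=d'(Fa,Fb)$.

That equality holds if $d(a,b)\le1/2$ in the original units, by the injectivity radius bound. It holds for all pairs if $F$ has one sheet. The number of sheets times $\operatorname{vol}\mathcal M'$ equals $(1+O(\sqrt{\eta_*}))\operatorname{vol}\mathcal M$. This gives the volume bound in the definition of accuracy, and shows that $F$ has one sheet when $\operatorname{vol}\mathcal M'\ge\frac23\operatorname{vol}\mathcal M$.

It remains to choose $p$.

For part (a), take a large constant $p\ge6/\epsilon^2$. Then $\Gamma$ is small once $n/\log N$ and $N$ are large. Also $N^{3/p}\le Ch^{-\epsilon/2}$, so (14) gives accuracy $h^{1-\epsilon}$ in the original units, for large $N$.

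For part (b), take $p=c\log N$. For large $N$ we have $\Gamma\le2\exp(-\epsilon/(4c))$, which is small if $c$ is small. The factor $N^{3/p}$ is then a constant. ∎

### II.C. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Each ball of radius $h$ in $S\mathcal M$ has probability at least $ch^{2\nu-1}$. A union bound over a net shows that, with the stated probability, the $N$ initial vectors are $2h$-dense in $S\mathcal M$. Every unit pair is then within $O(h)$ of an edge.

Extend $f$ to $\mathcal M$ by giving each point the value at a nearest sample. By the Lipschitz bound, the extension has defect $O(Lh)$. Theorem 1, followed by the argument after (14), completes the proof. ∎

*Proof of Proposition 2.* In the rescaled units, let $\mathcal M=\mathbb R^\nu/\ell\mathbb Z^\nu$ for a large integer $\ell$. Write points as $(x_1,y)$, with $y\in\mathbb R^{\nu-1}$. Let $\chi$ be a smooth cutoff that equals $1$ for $|y|\le2$ and $0$ for $|y|\ge3$. Set
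$$a(y)=-\tfrac12\chi(y)\log\big(|y|^2+\sqrt\eta\big),\qquad\varphi=\eta\,a(y)\cos2\pi x_1,\qquad g'=(1+\varphi)^2g .$$
Then $|\nabla\varphi|\le C\eta^{3/4}$ and $|\nabla^2\varphi|\le C\eta^{1/2}$. So $g'\to g$ in $C^2$, and $g'$ is admissible in the original units for small $\eta$.

Geodesics of $g'$ have Euclidean curvature $O(\eta^{3/4})$. A minimizing one of bounded length is thus a graph of height $O(\eta^{3/4})$ over the straight segment. For $d\le2$ it follows that
$$d'=d+\int_{\rm segment}\varphi+O(\eta^{3/2}).\tag{15}$$

We claim that the integral is $O(\eta)$ on every unit segment. If the segment avoids $\{|y|\le1\}$, then $a$ is bounded on it and the claim is clear. Otherwise $\chi=1$ on it. Let $(v_1,v_\perp)$ be its direction. If $v_\perp=0$, the integral vanishes.

If $v_\perp\ne0$, then along the segment $a=-\log|v_\perp|-\log|s-z|$ for some $z\in\mathbb C$, where $s\in[0,1]$ is arclength. The mean oscillation of $\log|s-z|$ on $[0,1]$ is bounded uniformly in $z$. So we may replace $a$ by its mean $\bar a$, at a cost of $O(\eta)$. Finally,
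$$|\bar a|\le C+\log(1/|v_\perp|),\qquad\Big|\int_0^1\cos2\pi(x_1+sv_1)\,ds\Big|\le C(1-|v_1|)\le C|v_\perp|^2 ,$$
and the product of these bounds is bounded. This proves the claim.

Take $\eta$ to be a small constant multiple of $h$. Since $\|\varphi\|_\infty\to0$, equation (15) shows that $|d-1|\le h$ implies $|d'-1|\le2h$. For the two points $(\pm\frac14,0)$, however, (15) gives
$$d'-d=\frac{\eta}{4\pi}\log\frac1\eta+O(\eta^{3/2}).\qquad∎$$
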